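# The Number of Records Needed for Lossless Disassociation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disassociation anonymizes a dataset by grouping its records into clusters, cutting each cluster into chunks and shuffling the chunks independently. We determine how many records it needs to hide the links between chunks while preserving the distribution of a record. We assume independent records from a distribution known to the publisher, a fixed cluster size $k$ and a fixed number $v$ of chunks. We first characterize the distributions of clusters that any partitioning algorithm can produce, up to a small error and a constant factor in the number of records. One greedy algorithm produces all of them, and makes a typical cluster almost independent of all other records. For a fixed choice of chunks this gives two tight results. *(a)* If no record is more than $\Lambda$ times as likely as it would be with independent chunks, then for small fixed error $\Theta(\Lambda^{k+k^2+\dots+k^{v-1}})$ records are sufficient and, in the worst case, necessary. The size of the domain plays no role. *(b)* For records made of many independent, identically distributed groups of attributes, information loss and excess re-identification risk vanish at the same sharp threshold. We give a formula for this threshold, and show that it tends to Wyner's common information as $k$ grows.

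## 1. INTRODUCTION

Consider a search log in which Ann has asked about a clinic and about a hotel. A publisher who wants to keep both queries can place Ann in a group of five users, and release their medical queries and their travel queries as two shuffled lists. An analyst rebuilds records by pairing the lists at random. This fails if the five clinics are in five different cities. The analyst then obtains records that no real user would produce, and an adversary recovers the true pairs by discarding the implausible ones.

This method of publication is *disassociation*, introduced by Terrovitis, Liagouris, Mamoulis and Skiadopoulos [14]. It is meant for high-dimensional data, where making records identical destroys most of their content [1]. Its guarantee is that enough candidate records appear in some possible original dataset. It does not say that such a dataset is likely, and attacks that use the distribution of the data or the workings of the algorithm are known for this and related methods [3, 7, 17]. Its utility was established by experiments.

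We ask when disassociation can fully deliver on both aims. All reconstructions of a cluster should be about equally likely to the adversary, and a reconstructed record should be distributed like a real one. A larger dataset offers more ways to form clusters, so the question is how many records are needed.

Our results assume independent records from a known distribution, clusters of size $k$ and $v$ chunks. The last three also fix the division of terms into chunks.

- We characterize the clusters that any algorithm can form, and give a greedy algorithm that is optimal up to a constant factor in the number of records (Theorem 1).
- We show that disassociation escapes the curse of dimensionality. The number of records needed is bounded in terms of the dependence between chunks alone, and we find the exact worst-case exponent (Theorem 2).
- For long records with independent, identically distributed groups of attributes, we find the exact threshold for every $k$. It is the same for privacy and for utility (Theorem 3).
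- For two chunks, we show that grouping records by a common label, such as the leaf of a fixed splitting tree, can need unboundedly more records than the optimum (Theorem 4).

## 2. PROBLEM DEFINITION

This section describes the data, the adversary and the guarantee. Figure 1 lists the main symbols. Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\|\mu-\nu\|$ is total variation distance.

| Symbol | Explanation | Symbol | Explanation |
|---|---|---|---|
| $T$, $P$ | Domain, law of a record | $\omega$, $Y$ | Target cluster, its context |
| $n$ | Number of records | $Q$, $Q_j$ | Law of a cluster, of $j$ of its rows |
| $k$, $v$ | Cluster size, number of chunks | $\kappa$ | $k+k^2+\dots+k^{v-1}$ |

**Figure 1: Notation**

**Data.** A record is a subset of a finite domain $T$ of terms. The records $X_1,\dots,X_n$ of the $n$ users are independent with law $P$. We fix $k,v\ge2$ and assume that $k$ divides $n$.

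**Disassociation.** A *vertical partition* $V=(T_1,\dots,T_v)$ divides $T$ into $v$ parts. An *algorithm* reads the dataset, divides the users into numbered clusters of size $k$, and chooses a vertical partition for each cluster from some allowed family. It may be randomized, may use $P$, and may take any amount of time.

The records $z_1,\dots,z_k$ of a cluster are its *rows*. The cluster is published as $V$ together with $v$ *chunks*. Chunk $h$ lists $z_1\cap T_h,\dots,z_k\cap T_h$ in an order given by a secret permutation $\sigma_h$. The permutations are uniform and independent. We do not model the term chunks and shared chunks of [14], and we do not require chunks to be $k^m$-anonymous.

A *cell* is a record formed by taking one entry from each chunk. Of the $k^v$ cells, $k$ are the rows. An analyst reconstructs the cluster with fresh random permutations, so each reconstructed record is a uniformly random cell.

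All our measures refer to a uniformly chosen *target* cluster, with its users in uniformly random order. We write $\omega=(V;z_1,\dots,z_k)$ for its contents, and call the law of $\omega$ the *cluster law* of the algorithm.

**Attack model.** The adversary knows $P$, the algorithm and the published data. She also knows the *context* $Y$. This consists of the number of the target, the ordered members of every cluster, and the complete contents and permutations of every other cluster. In particular, she knows all records outside the target.

**Anonymity guarantee.**

GUARANTEE 1. *An algorithm is $\varepsilon$-opaque if the adversary's posterior distribution of $\sigma=(\sigma_1,\dots,\sigma_v)$ for the target is, in expectation, within total variation distance $\varepsilon$ of uniform.*

Opacity hides the links between subrecords. The subrecords themselves remain public.

We use two weaker measures for lower bounds. The *loss* is the total variation distance between $P$ and the law of a random cell of the target. For the *excess risk*, the adversary is told which entry of chunk 1 belongs to the first row, and must name that row's entries in all other chunks. The excess risk is her best probability of success minus $k^{1-v}$, the value of a blind guess.

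An $\varepsilon$-opaque algorithm has loss and excess risk at most $\varepsilon$. Indeed, replacing $\sigma$ by an independent uniform copy changes the joint law of $\sigma$ and the adversary's view by at most $\varepsilon$. After the replacement, the first row is a random cell and every guess is blind.

## 3. LOSSLESS DISASSOCIATION

A good cluster is one in which every cell is as plausible as the rows. Its rows need not have any terms in common.

EXAMPLE 1. *Let $T_1$ and $T_2$ be two copies of $\mathbb F_2^d$. A record consists of two terms $x\in T_1$ and $y\in T_2$, uniform subject to $\langle x,y\rangle=0$. For large $d$, all cells of $k$ random records are valid with probability about $2^{-k(k-1)}$. A user has on the order of $n^{k-1}$ possible groups, so good groups become common when $n$ is a large multiple of $2^k$. At that size, with high probability, no term occurs twice in the dataset.*

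Two difficulties remain. The groups must be disjoint and cover almost all users. Also, the choice of one group over its competitors must not reveal which cells are real. Our first theorem overcomes both, for every distribution.

**Feasible clusters.**

DEFINITION 1. *Let $L\ge1$. A law $Q$ of $(V;z_1,\dots,z_k)$ is $L$-feasible if it is symmetric in the rows, $Q_1=P$, and*
$$Q_j(z_1,\dots,z_j)\le L^{j-1}P(z_1)\cdots P(z_j)\qquad(2\le j\le k)\tag{1}$$
*for all records. An algorithm realizes a law $Q$ within $\varepsilon$ if $\mathbb E\,\|\mathrm{law}(\omega\mid Y)-Q\|\le\varepsilon$.*

THEOREM 1. *(a) The cluster law of every algorithm on $n$ records is $n$-feasible.*

*(b) For every $k$ and $\varepsilon>0$ there are constants $c$ and $\tau$ with the following property. For every $P$, every $L$-feasible $Q$ and every $n\ge cL$, Algorithm CLOCKPART of Section 4, with parameter $\tau$, realizes $Q$ within $\varepsilon$.*

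Thus any algorithm on $n$ records can be replaced by CLOCKPART on a constant factor more. The cluster law changes by at most $\varepsilon$. Any attack on the target then succeeds with probability at most $\varepsilon$ above that of the best attack on a lone cluster drawn from $Q$. In this sense the whole trade-off between privacy and utility reduces to the design of one cluster.

**Independence from the dimension.** The remaining theorems fix one vertical partition for all clusters. Let $P_h$ be the law of $X_1\cap T_h$. The *lift* of a record is
$$r(x)=\frac{P(x)}{\prod_h P_h(x\cap T_h)}.$$

THEOREM 2. *Let $\kappa=k+k^2+\dots+k^{v-1}$ and $\Lambda>1$.*

*(a) For $0<\varepsilon<1$ there is $c=c(k,v,\varepsilon)$ with the following property. If $\Pr[r(X_1)>\Lambda]\le\varepsilon/(8k^v)$ and $n\ge c\Lambda^\kappa$, then CLOCKPART with suitable $Q$ and $\tau$ is $\varepsilon$-opaque.*

*(b) There is a law $P$ on records of $v$ terms, with $r\le\Lambda$ on its support, for which every algorithm on $n\le\Lambda^\kappa/8$ records has loss and excess risk at least $k^{-2v}/2$.*

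For two chunks and small fixed $\varepsilon$, the worst-case answer is therefore $\Theta(\Lambda^k)$.

**The exact threshold.** In the *product model*, a record consists of $\ell$ independent groups of $v$ attributes. Each group has the same law $p$ on a finite set $\Sigma_1\times\dots\times\Sigma_v$. Terms are attribute-value pairs, and chunk $h$ holds the $h$-th attribute of every group.

Consider random $k\times v$ arrays, with column $h$ taking values in $\Sigma_h$, in which each of the $k^v$ cells has law $p$. Let $H_k$ be the largest entropy of such an array, and put
$$C_k=\frac{kH(p)-H_k}{k-1}.$$
Let $I=\sum_hH(p_h)-H(p)$, where $p_h$ are the marginals of $p$. For $v=2$ this is the mutual information. Wyner's common information [9, 18] is $C_W=\min I(Z;W)$, where $Z\sim p$ and the minimum is over finite variables $W$ given which the coordinates of $Z$ are independent.

THEOREM 3. *In the product model, fix $p$ and $k$, and let $\ell\to\infty$ with $(\ln n)/\ell\to R$.*

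*(a) If $R>C_k$, then CLOCKPART with suitable $Q$ and $\tau$ is $o(1)$-opaque.*

*(b) If $R<C_k$, every algorithm has loss and excess risk at least $k^{-2v}-o(1)$.*

*(c) $C_k$ is nondecreasing in $k$, and*
$$C_W-\frac{\ln(k+1)}{k-1}\sum_h|\Sigma_h|\ \le\ C_k\ \le\ \min\{C_W,\ \kappa I\}.$$
*If $v=2$, then also $C_k\ge I$.*

For instance, let $p$ describe two fair bits that agree with probability $0.55$. A typical record has no duplicate unless the rate reaches $H(p)\approx1.38$. Wyner's formula gives $C_W\approx0.097$. For clusters of five, the threshold is $C_5\le5I<0.026$.

## 4. THE ANONYMIZATION ALGORITHM

For records in the support of $P$, define the symmetric weight
$$q(z_1,\dots,z_k)=\frac{Q_k(z_1,\dots,z_k)}{P(z_1)\cdots P(z_k)}.$$
The algorithm is a weighted form of random greedy packing [11]. For a tuple $e$ of users, $X_e$ denotes their records.

```
Algorithm: CLOCKPART
Input  : Records X_1, ..., X_n and a feasible law Q
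Output : Clusters of size k, each with a vertical partition
Param. : A stopping time τ

1  Mark all users as free; let a = 1 / (k n^(k-1));
2  for every ordered k-tuple e of distinct users do
3      Draw an independent exponential time with rate a·q(X_e);
4  for every e with time at most τ, in order of time do
5      if all users of e are free then
6          Accept e as a cluster and mark its users as taken;
7          Draw its vertical partition from Q, given the rows X_e;
8  Group the remaining users in index order, with any fixed
   allowed vertical partition;
```

**Complexity.** The algorithm evaluates $q$ at most $n^k$ times and sorts the times. It suppresses and alters no term.

**Averages of the weight.** The analysis uses feasibility through one identity. If $X'_{j+1},\dots,X'_k$ are independent with law $P$, then
$$\mathbb E\,q(z_1,\dots,z_j,X'_{j+1},\dots,X'_k)=\frac{Q_j(z_1,\dots,z_j)}{P(z_1)\cdots P(z_j)}.\tag{2}$$
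This equals 1 for $j=1$ and is at most $L^{j-1}$ for every $j$.

## 5. ANONYMIZATION PROPERTIES

We first prove Theorem 1. We then construct feasible laws whose shuffles are indistinguishable, which gives Theorem 2(a).

**Waiting times.** We show that the time a user waits for a cluster says almost nothing about her record. Fix $k$ and $\tau$, and take any sequence of instances with $L/n\to0$. The domain, $P$ and $Q$ may all vary along the sequence. All record values below lie in the support of $P$.

Let $y(s)=(1+(k-1)s)^{-1/(k-1)}$, so that $y(0)=1$ and $y'=-y^k$. For $z=(z_1,\dots,z_m)$, let $f_s(z)$ be the probability that $m$ specified users are all free at time $s$, given that their records are $z$.

LEMMA 1. *For fixed $m$ and $s\le\tau$, the error $\Delta_m(s)=\max_z|f_s(z)-y(s)^m|$ tends to 0.*

PROOF. The event that users $1,\dots,m$ are free ends when a tuple that meets them is accepted. Hence
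$$-\frac{d}{ds}f_s(z)=a\sum_{e\cap[m]\ne\emptyset}\mathbb E\big[q(X_e)\,\mathbf 1\{e\cup[m]\text{ is free at }s\}\ \big|\ X_{[m]}=z\big].$$

At most $\binom kj m^jn^{k-j}$ tuples meet $[m]$ in $j\ge2$ users. By (2), each has expected weight at most $L^{j-1}$. Together they contribute $O_{k,m}(L/n)$.

For each $i\le m$, there are $(1-O_{k,m}(1/n))\,kn^{k-1}$ tuples that meet $[m]$ in $i$ alone. The expectation for each of them is $\mathbb E_w f_s(z,w)$, where $w$ has the law under $Q$ of the other $k-1$ rows, given that the first is $z_i$.

Since $(y^m)'=-my^{m+k-1}$, we obtain, for $s_0\le s$,
$$\Delta_m(s)\le\Delta_m(s_0)+m\int_{s_0}^s\Delta_{m+k-1}(u)\,du+o(1).$$
Let $\bar\Delta_m=\limsup\Delta_m\in[0,1]$. By Fatou's lemma, these functions satisfy the same inequality without the $o(1)$. Suppose that they all vanish at $s_0$. Iterating $N$ times gives
$$\bar\Delta_m(s)\le\frac{(s-s_0)^N}{N!}\prod_{i=0}^{N-1}\big(m+i(k-1)\big).$$
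By the ratio test, this tends to 0 with $N$ whenever $s-s_0\le1/k$. All the functions vanish at 0, and finitely many such steps reach $\tau$. □

**Competing clusters.** The tuples that could have taken a user of the target, but did not, carry information about the target. We show that their total rate hardly depends on its records.

Let $e$ be a tuple and let $w=(w_1,\dots,w_k)$ be hypothetical records for it. Let $X^{e,w}$ be the dataset with $X_e$ replaced by $w$. Define
$$\lambda_s(e,w)=a\sum_{e'}q\big(X^{e,w}_{e'}\big),$$
where $e'$ ranges over the tuples that meet $e$ and are free at time $s$ in the actual run. Let $\chi_s(e)$ indicate that $e$ is free at time $s$.

LEMMA 2. *For fixed $s\le\tau$, the quantity*
$$\delta(s)=\max_{z,w}\ \mathbb E\big[\chi_s(e)\,|\lambda_s(e,w)-ky(s)^{k-1}|\ \big|\ X_e=z\big]$$
*tends to 0. It is also at most $2k+o(1)$, uniformly in $s$.*

PROOF. All expectations are conditional on $X_e=z$. By (2), the tuples that meet $e$ in two or more users contribute $O_k(L/n)$ in expectation. The others contribute $d_1+\dots+d_k$, where
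$$d_i=n^{1-k}\sum_u q(w_i,X_u)\,\mathbf 1\{u\text{ is free at }s\}$$
and $u$ ranges over the ordered $(k-1)$-tuples outside $e$. By (2), $\mathbb E d_i\le1$, which gives the second claim.

Write $y=y(s)$ and $\chi=\chi_s(e)$. Lemma 1 and (2) give
$$\mathbb E\chi=y^k+o(1),\qquad \mathbb E\chi d_i=y^{2k-1}+o(1).$$
In $\mathbb E\chi d_i^2$, the disjoint pairs $u,u'$ contribute $y^{3k-2}+o(1)$ for the same reason. There are $O_k(n^{2k-2-j})$ pairs that share $j\ge1$ users. Averaging first over the users in $u'\setminus u$ and then over those in $u$ gives $\mathbb E\,q(w_i,X_u)q(w_i,X_{u'})\le L^j$. These pairs therefore contribute $O_k(L/n)$.

It follows that $\mathbb E\,\chi\,(d_i-y^{k-1})^2=o(1)$, uniformly in $z$ and $w$. The Cauchy–Schwarz inequality completes the proof. □

PROOF OF THEOREM 1. *(a)* Symmetry follows from the random order of the rows. Given the dataset, the first user of the target is uniform on $[n]$, so $Q_1=P$. For the same reason, any specified $j$ users are the first $j$ users of the target with conditional probability at most $1/n$. Summing over at most $n^j$ choices of users gives (1) with $L=n$.

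*(b)* Choose $\tau$ with $y(\tau)\le\varepsilon/2$. If no constant $c$ worked, there would be a sequence of failing instances with $L/n\to0$. We show that along any such sequence the error is at most $y(\tau)+o(1)$.

By Lemma 1, the expected fraction of clusters formed in Line 8 is $y(\tau)+o(1)$. We charge each of them an error of 1.

Give the adversary the whole *run*, that is, the accepted tuples $e$ and their times $s_e$. By convexity, this can only increase the expected error. The joint density of the dataset $x$ and the run is
$$\prod_iP(x_i)\prod_{e\text{ accepted}}a\,q(x_e)\cdot\exp\Big(-a\int_0^\tau\sum_{e'\text{ free at }s}q(x_{e'})\,ds\Big).$$
Fix an accepted $e$. Given the run and all records outside $e$, the posterior of $X_e$ is therefore
$$\mu_e(w)\propto Q_k(w)\exp(-\Phi_e(w)),\qquad\Phi_e(w)=\int_0^{s_e}\lambda_s(e,w)\,ds.$$
The vertical partitions and permutations of other clusters do not change this posterior. The target's vertical partition is drawn from the correct conditional law, and $Q$ is symmetric in the rows. So the error for this cluster is $\|\mu_e-Q_k\|$.

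Let $Z\sim Q_k$ be independent of everything else. On the support of $\mu_e$, Jensen's inequality gives
$$Q_k(w)/\mu_e(w)\ge\exp\big(\Phi_e(w)-\mathbb E_Z\Phi_e(Z)\big).$$
Since $1-\exp(-t)\le t$,
$$\|\mu_e-Q_k\|=\mathbb E_{w\sim\mu_e}\Big(1-\frac{Q_k(w)}{\mu_e(w)}\Big)_+\le\mathbb E_{w\sim\mu_e}\mathbb E_Z\,|\Phi_e(w)-\Phi_e(Z)|.$$
On taking expectations, we may replace $w$ by $X_e$.

Given the dataset and the run up to time $s$, the tuple $e$ is accepted after $s$ with probability at most $a\tau q(X_e)\chi_s(e)$. Hence
$$\mathbb E\sum_{e\text{ accepted}}\|\mu_e-Q_k\|\le a\tau\sum_e\int_0^\tau\mathbb E\big[q(X_e)\chi_s(e)\,|\lambda_s(e,X_e)-\lambda_s(e,Z)|\big]\,ds.$$
Condition on $X_e$ and $Z$, and use $\mathbb E\,q(X_e)=1$. The right side is at most $(n/k)\cdot2\tau\int_0^\tau\delta(s)\,ds$. By Lemma 2 and bounded convergence, this is $o(n/k)$. There are $n/k$ clusters, so the claim follows. □

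**Invariant laws.** From now on the vertical partition is fixed, and a cluster is a $k\times v$ array of subrecords. Its law is *invariant* if permuting any one column leaves it unchanged.

Suppose that $\omega$ has an invariant law and is independent of $Y$. Then every value of $\sigma$ gives the published chunks the same probability, so the posterior is uniform. By the triangle inequality, an algorithm that realizes an invariant law within $\varepsilon$ is $2\varepsilon$-opaque.

The next lemma allows (1) to fail occasionally.

LEMMA 3. *Let $0<\varepsilon<1$ and $L\ge1$, and let $Q$ be invariant with $Q_1=P$. Suppose that, with $Q$-probability at least $1-\varepsilon/4$, every set of $j\ge2$ rows satisfies (1). If $n\ge c'(k,\varepsilon)L$, then CLOCKPART, on a suitable input, realizes $Q$ within $\varepsilon/2$ and is $\varepsilon$-opaque.*

PROOF. Let $\eta=\varepsilon/4$ and let $\mathcal E$ be the stated event, which is symmetric in the rows. The measure $Q^\circ=(1-\eta)Q(\cdot\mid\mathcal E)$ is at most $Q\mathbf 1_{\mathcal E}$. Its one-row marginal is $P-\eta P'$ for some probability law $P'\le P/\eta$.

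Let $Q'=Q^\circ+\eta(P')^{\otimes k}$. Its one-row marginal is $P$, and its $j$-row marginal is at most $(L^{j-1}+\eta^{1-j})P^{\otimes j}$. So $Q'$ is $(L+1/\eta)$-feasible, and $\|Q'-Q\|\le\eta$. Apply Theorem 1(b) to $Q'$ with error $\eta$. □

We build an invariant law from conditionally independent copies, a device familiar from entropy proofs of subgraph counting inequalities [12]. The additional work is to bound the density of every subset of the rows with the right exponent.

PROOF OF THEOREM 2(a). *The construction.* Let $A^0$ be a record drawn from $P$, viewed as $v$ columns with one entry each. For $h=1,\dots,v$, obtain $A^h$ from $A^{h-1}$ by replacing the entry of column $h$ with $k$ independent draws from its conditional law given all other columns. Let $A=A^v$, and let $Q$ be its law. Each step makes column $h$ exchangeable and keeps the symmetries of the earlier columns, so $Q$ is invariant.

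For $u=(u_{h+1},\dots,u_v)\in[k]^{v-h}$, let $A[u]$ consist of columns $1,\dots,h$ of $A$, together with entry $u_g$ of each column $g>h$. Keeping a single entry in column $h$ of $A^h$ restores the law of $A^{h-1}$. Hence $A[u]$ has the law of $A^h$. The case $h=0$ shows that every cell has law $P$.

*Densities of full columns.* We take densities with respect to the measure under which all entries are independent and those of column $h$ have law $P_h$. Let $D_h$ be the density of $A^h$, so $D_0=r$. Let $M_h$ be the marginal density of the columns of $A^h$ other than $h$. By construction,
$$D_h(A[u])=M_h(A[u])^{1-k}\prod_{i=1}^kD_{h-1}(A[i,u]).\tag{3}$$

Fix $t\ge1$. A density, evaluated at a sample from itself, is below $1/t$ with probability at most $1/t$. There are at most $k^v$ pairs $(h,u)$ with $h\ge1$. So, except with probability $k^v/t$, all the values $M_h(A[u])$ are at least $1/t$.

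Write $r(A[u])$ for the product of the lifts of the $k^h$ cells of $A[u]$. On the event just described, induction in (3) gives
$$D_h(A[u])\le t^{k^h-1}\,r(A[u]).\tag{4}$$

*Density of the first $j$ rows.* Let $B_h$ consist of the first $j$ entries of columns $1,\dots,h$ and the first entry of each later column. Let $F_h$ be its density, evaluated at $B_h$. Then $B_0$ is the first row and $B_v$ consists of the first $j$ rows.

Take $u=(1,\dots,1)\in[k]^{v-h}$. We pass from $B_{h-1}$ to $B_h$ by adding entries $2,\dots,j$ of column $h$. Their conditional density given $B_{h-1}$ is $F_h/F_{h-1}$. Their conditional density given $A[1,u]$, which contains $B_{h-1}$, is
$$\prod_{i=2}^j\frac{D_{h-1}(A[i,u])}{M_h(A[u])}.$$
The ratio of the first conditional density to the second has expectation at most 1, so it exceeds $t$ with probability at most $1/t$. If none of the $v$ ratios exceeds $t$, then (4) gives
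$$F_v\le t^v\,r(B_0)\prod_{h=1}^v\prod_{i=2}^j t^{k^{h-1}}\,r\big(A[i,\underbrace{1,\dots,1}_{v-h}]\big).$$

The right side contains the lifts of $1+(j-1)(\kappa+1)=j+(j-1)\kappa$ cells. These include the first $j$ rows: row 1 is $B_0$, and row $i$ occurs in the factor with $h=v$. Dividing $F_v$ by the lifts of the rows gives $Q_j/P^{\otimes j}$. Thus, if every cell has lift at most $\Lambda$,
$$\frac{Q_j}{P^{\otimes j}}\le\big(t^{v+\kappa+1}\Lambda^\kappa\big)^{j-1}$$
at the first $j$ rows.

By symmetry, the same argument applies to every subset of at least two rows. The total probability of failure is at most $\varepsilon/8+(k^v+v2^k)/t$. Take $t=8(k^v+v2^k)/\varepsilon$ and apply Lemma 3 with $L=t^{v+\kappa+1}\Lambda^\kappa$. □

## 6. INFORMATION LOSS

We now show that a shortage of records causes both information loss and disclosure. For a set $G$ of records, let $b_k(G)$ be the probability that all cells of $k$ independent records from $P$ lie in $G$.

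LEMMA 4. *If $P(G)\ge1-\eta$, then the loss and the excess risk of every algorithm are both at least*
$$k^{-2v}\big(1-n^{k-1}b_k(G)\big)-\eta.$$

PROOF. Call a cell *bad* if it is outside $G$, and let $\beta$ be the probability that the target has a bad cell. By Theorem 1(a), $\beta\ge1-n^{k-1}b_k(G)$. A random cell is bad with probability at least $k^{-v}\beta$, so the loss is at least $k^{-v}\beta-\eta$.

Let $K=k^{v-1}$. Among the $K$ cells through the given entry, the adversary picks a good one uniformly. If the true row is good, she succeeds with probability at least $1/K$. If the entry also lies on a bad cell, she succeeds with probability at least $1/(K-1)\ge1/K+1/K^2$. The given entry lies on a bad cell with probability at least $\beta/k$. Her overall success is therefore at least
$$\frac{1-\eta}{K}+\frac{\beta/k-\eta}{K^2}\ \ge\ \frac1K+k^{-2v}\beta-\eta.\qquad\square$$

This attack uses only $G$ and the published target. It needs neither the context nor the algorithm.

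**The worst case.**

PROOF OF THEOREM 2(b). Note that $(k-1)\kappa=k^v-k$. Choose $\alpha\in(1/\Lambda,1)$ with $\alpha^{k^v-k}\le\frac32\Lambda^{k-k^v}$. Let each $T_h$ have $N$ terms. Put each element of $T_1\times\dots\times T_v$ in $G$ independently with probability $\alpha$, and let $P$ be uniform on $G$.

Let $N\to\infty$. By Chernoff's bound, with probability $1-o(1)$ every term lies in $(1+o(1))\alpha N^{v-1}$ members of $G$. Then $|G|=(1+o(1))\alpha N^v$, and every lift is $(1+o(1))/\alpha\le\Lambda$.

Only $O(N^{kv-1})$ arrays repeat an entry within a column. So the expected number of arrays with all cells in $G$ is $(1+o(1))N^{kv}\alpha^{k^v}$. With probability at least $1/2$, the actual number is at most twice its expectation. Dividing by $|G|^k$, we find a set $G$ with all lifts at most $\Lambda$ and $b_k(G)\le4\Lambda^{-(k-1)\kappa}$.

For $n\le\Lambda^\kappa/8$ this gives $n^{k-1}b_k(G)\le1/2$. Apply Lemma 4 with $\eta=0$. □

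**The product model.**

PROOF OF THEOREM 3. The array laws whose cells all have law $p$ form a compact convex set. It is nonempty, since all rows may be equal, and it is closed under permutations of each column. Entropy is strictly concave, so the maximizer $\nu$ is unique and therefore invariant.

Let $S_j=jH(p)-H(\text{first }j\text{ rows})$ under $\nu$. Then $S_1=0$, and $S_j-S_{j-1}$ is the mutual information between row $j$ and the earlier rows. By symmetry, these increments are nondecreasing. Hence
$$S_j\le\frac{j-1}{k-1}S_k=(j-1)C_k.\tag{5}$$

*(a)* Let $Q=\nu^{\otimes\ell}$, which is invariant and has $Q_1=P$. By the law of large numbers, $\ell^{-1}\ln(Q_j/P^{\otimes j})\to S_j$ in $Q$-probability, for every set of $j$ rows. Take $C_k<R'<R$. By (5), Lemma 3 applies with $L=\exp(\ell R')$, for any fixed $\varepsilon$ and all large $\ell$. Let $\varepsilon$ tend to 0 slowly.

*(b)* Let $G_\zeta$ be the set of records whose $\ell$ groups have an empirical distribution within $\zeta$ of $p$. For fixed $\zeta>0$, $P(G_\zeta)\to1$. The method of types gives
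$$b_k(G_\zeta)\le\exp(-\ell E_\zeta+o(\ell)).\tag{6}$$
Here $E_\zeta$ is the least relative entropy $D(\nu'\|p^{\otimes k})$ among array laws $\nu'$ whose cells all have laws within $\zeta$ of $p$. By compactness and lower semicontinuity, $E_\zeta\to E_0$ as $\zeta\to0$.

If all rows of $\nu'$ have law $p$, then $D(\nu'\|p^{\otimes k})=kH(p)-H(\nu')$. So $E_0=(k-1)C_k$. For $R<C_k$ and small $\zeta$, it follows that $n^{k-1}b_k(G_\zeta)\to0$. Apply Lemma 4.

*(c)* The first $j$ rows of $\nu$ are a candidate in the definition of $H_j$. Thus $(j-1)C_j\le S_j$, and (5) gives $C_j\le C_k$.

Let $W$ attain $C_W$. Given $W$, fill each column with independent draws from the conditional law of its coordinate. Every cell has law $p$. The entropy of this array is
$$k\big(H(p)-C_W\big)+I(W;\text{array})\ \ge\ kH(p)-(k-1)C_W.$$
Hence $C_k\le C_W$.

For the lower bound, draw an array from $\nu$. Let $W$ be the list of the empirical distributions of its columns, and let $Z$ be a uniformly random cell. Then $Z\sim p$. Given $W$, the coordinates of $Z$ are independent with those empirical distributions, so $H(Z\mid W)\le H(p)-C_W$. At most $\exp(kH(\pi))$ columns have empirical distribution $\pi$. Therefore
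$$H_k\le H(W)+kH(Z\mid W)\le\ln(k+1)\sum_h|\Sigma_h|+k\big(H(p)-C_W\big),$$
which gives the stated bound.

Next, $\ell^{-1}\ln r(X_1)\to I$ in probability. By Theorem 2(a), every rate above $\kappa I$ allows arbitrarily small loss, so (b) gives $C_k\le\kappa I$.

Finally, let $v=k=2$. Then $C_2$ is the mutual information between the two rows of $\nu$. The first entry of one row and the second entry of the other form a cell with law $p$, so $C_2\ge I$. Monotonicity extends this to all $k$. □

**Larger clusters.** Clusters of any sizes at least $k$ do not make opacity cheaper. Take the cluster of a random user as the target, order it at random, and keep its first $k$ rows. The proof of Theorem 1(a) still applies to these rows.

With an independent uniform $\sigma$, all their cells would have the same law. So, for an $\varepsilon$-opaque algorithm, each cell has a law within $2\varepsilon$ of $P$. With $G$ and $\eta$ as in Lemma 4, this gives
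$$1-n^{k-1}b_k(G)\le k^v(\eta+2\varepsilon).$$
The lower bounds on $n$ in Theorems 2 and 3 therefore also hold for such algorithms when $\varepsilon$ is small.

**Itemset supports.** The experiments of [14] compare supports in the reconstructed data with supports in the actual dataset. For that purpose the publisher does not need to know $P$.

Fix $N$ queries, each mapping records to $[0,1]$, such as indicators of itemsets. The *support error* of a partition is the largest absolute difference, over the queries, between the average over all cells and the average over all rows.

COROLLARY 1. *Under the hypotheses of Theorem 2(a), the partition with the least support error has expected support error at most $\varepsilon+\sqrt{2k\ln(2N)/n}$.*

PROOF. It suffices to bound the error of CLOCKPART, which realizes an invariant law $Q$ within $\varepsilon/2$. By convexity, the law of a cluster given the earlier clusters is, on average, within $\varepsilon/2$ of $Q$. Successive maximal couplings give $n/k$ independent clusters with law $Q$ that differ from the real ones in an expected fraction at most $\varepsilon/2$. This changes the expected error by at most $\varepsilon$.

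For the independent clusters, the error of each query is an average of $n/k$ independent terms with mean zero and values in $[-1,1]$. Hoeffding's maximal inequality gives the second term. □

This partition is defined by the dataset and the queries alone. We claim neither opacity nor efficiency for it.

## 7. COMPARISON WITH CLUSTERING BY LABELS

A *label rule* gives each record a label, independently, through a fixed and possibly randomized map. The map may depend on $P$ and $n$. The rule then forms clusters by looking only at the labels. Its *impurity* $\iota$ is the probability that the target contains two different labels.

Assigning records to the leaves of a fixed tree, or to the nearest of some fixed centers, gives such labels. The horizontal partitioning of [14] builds its tree from the data, so the next theorem covers only the variant in which the tree is fixed in advance.

THEOREM 4. *Let $v=2$.*

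*(a) In the product model, label rules with vanishing loss and impurity require $R\ge C_W$, for every fixed $k$.*

*(b) In Example 1, a label rule with loss and impurity at most $1/20$ requires $n\ge2^{d/2-4}$. In contrast, CLOCKPART can be made $\varepsilon$-opaque with a number of records that depends only on $k$ and $\varepsilon$.*

PROOF. Let $\pi(w)$ be the probability of label $w$, and call $w$ *light* if $\pi(w)<\theta$. A user has a light label and shares it with someone with probability at most $n\theta$. So light labels have total probability at most $\iota+n\theta$.

Let $\tilde P=\sum_w\pi(w)\,P_{1|w}\otimes P_{2|w}$, where $P_{h|w}$ is the law of the $h$-th subrecord given the label. In a cluster whose labels all equal $w$, a cell formed from two different rows has law $P_{1|w}\otimes P_{2|w}$. At least half of the cells are of this kind. Thus, for every $G$,
$$\tilde P(G^c)\le\iota+2\big(\text{loss}+P(G^c)\big).\tag{7}$$

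*(a)* Take $\theta=1/(n\ell)$, and fix $K\ge2$ and $\zeta>0$. Draw a label from $\pi$, and then $K$ independent records given that label. By (7), with probability $1-o(1)$ the label is not light and all $K^2$ cells lie in $G_\zeta$.

For a label that is not light, $P(z\mid w)\le P(z)/\theta$. So the joint law of the $K$ records, restricted to such labels, is at most $\theta^{1-K}P^{\otimes K}$. Hence
$$1-o(1)\le(n\ell)^{K-1}b_K(G_\zeta).$$
Applying (6) with $K$ in place of $k$, and letting $\zeta\to0$, gives $R\ge C_K$. Now let $K\to\infty$ and use Theorem 3(c).

*(b)* Let $G$ be the support of $P$ and let $\theta=2^{3-d/2}$. If $w$ is not light, then $P_{1|w}$ and $P_{2|w}$ give every term probability at most $2^{1-d}/\theta$. The matrix $((-1)^{\langle x,y\rangle})$ has operator norm $2^{d/2}$. So, under $P_{1|w}\otimes P_{2|w}$,
$$\big|\mathbb E(-1)^{\langle x,y\rangle}\big|\le2^{d/2}\cdot2^{1-d}/\theta=\tfrac14.$$
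Such a cell is invalid with probability at least $3/8$. By (7), $\frac38(1-\iota-n\theta)\le\frac3{20}$, which gives $n\theta\ge1/2$.

Finally, $|G|=2^{2d-1}+2^{d-1}$ and every term lies in at least $2^{d-1}$ valid records. Every lift is therefore at most 3, and Theorem 2(a) applies. □

## 8. RELATED WORK

Protecting data by breaking links goes back to data swapping [6]. *Anatomy* [19] and *Slicing* [8] break links within groups of records, and disassociation [14] applies the idea to identity disclosure in sparse data. Aggarwal [1] showed how $k$-anonymity degrades with the dimension, and vertical fragmentation was proposed as a remedy in [21]. Boedihardjo, Strohmer and Vershynin [4] bound the average error of low-order marginals under microaggregation. Our loss concerns the law of the entire record.

Attacks that use a model of the data appear in [7], and attacks that use the algorithm appear in [17]. A breach specific to disassociation is studied in [3]. Transparent anonymization [20] gives $l$-diversity against an adversary who knows the algorithm. We are not aware of earlier work that determines the number of records needed by the best horizontal partitioning for disassociation.

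**Database alignment.** The closest probabilistic results concern the matching of shuffled tables. Thresholds for two tables are given in [5, 10]. Wee, Yang, Fan and Mao [16] show that additional Gaussian views help the matching. Wang and Hu [15] express the threshold for several views through multivariate mutual information. In our terms, these works place all records in one cluster and ask whether the links can be recovered. They involve no choice of clusters, and a uniformly random reconstruction in their setting discards the dependence between chunks.

**Techniques.** Random greedy packing and its limiting behavior are classical [11], and the iteration in Lemma 1 is a standard way to prove propagation of chaos. The exponent $j-1$ in (1) parallels the threshold for almost perfect factors in random graphs [2]. What Theorem 1 adds is that a packed cluster is nearly independent of all other records. For two chunks, maximum-entropy quantities such as $H_k$ appear in Szegedy's work on sparse graph limits [13]. Common information is due to Wyner [18], and was extended to several variables in [9].

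## 9. CONCLUSIONS

For independent records from a known distribution, we reduced the design of a disassociation algorithm to the choice of one feasible cluster law. With a fixed vertical partition, this gives the worst-case number of records up to a constant factor, and the exact threshold in the product model. In both cases, low information loss and low re-identification risk have the same price.

The constant in Theorem 1 comes from a limiting argument and is not practical, and the algorithm must be able to evaluate $q$. Good explicit constants, and opacity when $P$ is known only approximately, remain open.
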